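# A Least-Squares Proof of the Formula for Out-of-Sample Utility Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lassance, Martín-Utrera, and Simaan compute the variance of the out-of-sample utility of any fixed combination of the sample mean-variance and sample minimum-variance portfolios, for $N\ge2$ assets and $T>N+7$ iid Gaussian observations. We give a short, self-contained proof under the same assumptions. One partitioned regression splits the out-of-sample return variance into a product of two independent factors, after which only moments of normal and chi-square variables are needed. With the parameters of the population frontier held fixed, the regression also gives their normal limit as $N/T\to\rho<1$, with one coefficient corrected and the centering evaluated at $N/T$.

Keywords: estimation risk, out-of-sample utility, partitioned regression.
JEL Classification: C13, G11

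## 1 Introduction

How much distribution theory does it take to measure the risk of an estimated portfolio? An investor who applies the rule of Markowitz (1952) to sample moments holds random weights, so her out-of-sample utility (OOSU) is random too. For Gaussian returns, Kan and Zhou (2007) and Kan, Wang, and Zhou (2022) find its mean. Lassance, Martín-Utrera, and Simaan (2022), hereafter LMS, find its variance for every fixed combination of the sample mean-variance (SMV) and sample global-minimum-variance (SGMV) portfolios. This formula, their Proposition 3, is their main result. Its proof imports from Kan et al. (2022) a representation in twelve independent random variables and reports the moments that follow.

We make two contributions. First, we prove the formula directly, for iid Gaussian returns and all $N\ge2$ and $T>N+7$. The idea is that the combination is itself the solution of one least-squares problem, so the joint distribution of its two components is never needed. Given the sample mean, only one zero-cost direction appears to earn a return, and the investor places a scalar *bet* on it. She uses the other $N-2$ directions to *hedge* correlations that exist only in the sample. The bet depends on the residuals of a regression, and the hedge on its coefficients. As a result, the hedge multiplies the true return variance by a factor independent of the bet.

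Second, we draw two consequences from this factorization. The condition $T>N+7$ cannot be relaxed when the SMV portfolio has nonzero weight. We also recover the normal limit in Proposition 1 of LMS for fixed frontier parameters, with two corrections explained in Section 6.

## 2 Literature review

Our work belongs to the literature on exact distributions of sample portfolios. Okhrin and Schmid (2006) study the weights, and Kan and Smith (2008) and Kan et al. (2022) study their out-of-sample mean and variance. Bodnar, Dette, Parolya, and Thorsén (2019) and Kan, Lassance, and Wang (2024) represent the joint distribution of the three scalars and two weight vectors that describe the sample frontier. These joint distributions contain more information than our Proposition 1, and either could serve as another starting point for the variance formula. Our contribution is a proof that does without them.[^1]

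Two of our steps appear in Bodnar et al. (2019): conditioning on the sample mean, and separating its direction from the others. Their Theorem 2.1(iii) is essentially the SGMV case of our Proposition 1. For other frontier portfolios, their Theorem 3.1 involves two multivariate $t$ vectors, coupled through a random matrix square root. We show that for a fixed combination, one such vector with a scalar multiplier suffices.

Our argument also draws on the regression view of portfolio choice of Britten-Jones (1999) and, for the SGMV portfolio, Kempf and Memmel (2006). Partialling out regressors goes back to Frisch and Waugh (1933). The multivariate $t$ law of regression coefficients with Gaussian regressors is classical (Kshirsagar, 1961), and we include its short proof.

[^1]: We describe the representation of Kan et al. (2022) as LMS report it, and that of Kan et al. (2024) from its abstract. We have not compared our argument with those two derivations line by line. Numbered references to LMS are to the version of May 14, 2022.

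## 3 Mean-variance portfolios

This section fixes notation. The $N$ excess returns have mean $\mu$ and positive-definite covariance matrix $\Sigma$, and $e$ is the vector of ones. An investor with risk aversion $\gamma>0$ solves

$$
\max_{w^\top e=1}\ U(w)=w^\top\mu-\frac\gamma2\,w^\top\Sigma w. \tag{1}
$$

Define

$$
\sigma_g^2=\frac1{e^\top\Sigma^{-1}e},\qquad w_g=\sigma_g^2\Sigma^{-1}e,\qquad \mu_g=w_g^\top\mu,\qquad B=\Sigma^{-1}-\frac{w_gw_g^\top}{\sigma_g^2},\qquad \psi^2=\mu^\top B\mu .
$$

The solution of (1) is $w^\star=w_g+B\mu/\gamma$.

Choose an $N\times(N-1)$ matrix $A$ with $e^\top A=0$ and $A^\top\Sigma A=I$. Its columns are uncorrelated zero-cost portfolios with unit variance. Because $\Sigma w_g=\sigma_g^2e$, the columns of $(w_g/\sigma_g,\,A)$ form a $\Sigma$-orthonormal basis. Hence $B=AA^\top$, and the vector $\theta=A^\top\mu$ has length $\psi$.

## 4 The distribution of out-of-sample utility

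Section 4.1 states the assumptions, Section 4.2 defines the sample portfolios, and Section 4.3 gives the factorization on which our proofs rest.

### 4.1 Theoretical assumptions

The investor observes returns $r_1,\dots,r_T$ and computes

$$
\hat\mu=\frac1T\sum_{t=1}^Tr_t,\qquad \hat\Sigma=\frac1T\sum_{t=1}^T(r_t-\hat\mu)(r_t-\hat\mu)^\top .
$$

We write $m=T-N$ and adopt the two assumptions of LMS.

**Assumption 1.** *$N\ge2$ and $m>7$.*

**Assumption 2.** *The returns $r_1,\dots,r_T$ are iid $\mathcal N(\mu,\Sigma)$.*

### 4.2 Sample portfolios and out-of-sample utility

Hats denote plug-in estimates. For a nonrandom intensity $\kappa$, the shrinkage portfolio is

$$
\hat w=(1-\kappa)\hat w_g+\kappa\hat w^\star=\hat w_g+\frac\kappa\gamma\hat B\hat\mu. \tag{2}
$$

LMS take $\kappa\in[0,1]$, but any real $\kappa$ is allowed here. Equation (2) says that *$\hat w$ solves (1) with inputs $(\kappa\hat\mu,\hat\Sigma)$*, and this is the only property of $\hat w$ that we use. Its OOSU is

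$$
U(\hat w)=\mu_g+M-\frac\gamma2S,\qquad M=\hat w^\top\mu-\mu_g,\qquad S=\hat w^\top\Sigma\hat w. \tag{3}
$$

### 4.3 A bet and a hedge

Set

$$
z=\sqrt T A^\top\hat\mu\sim\mathcal N(\sqrt T\theta,I_{N-1}),\qquad s=\frac z{\|z\|},\qquad c=\theta^\top s,\qquad k=\frac{\kappa\sqrt T}\gamma .
$$

Complete $s$ to an orthogonal matrix $(s,J)$, for instance by Gram–Schmidt. Then $\|J^\top\theta\|^2=\psi^2-c^2$. We can write uniquely

$$
\hat w=w_g+\alpha As+AJ\beta, \tag{4}
$$

where $\alpha\in\mathbb R$ is the bet and $\beta\in\mathbb R^{N-2}$ is the hedge. When $N=2$, the hedge is empty and its contributions are zero.

**Proposition 1.** *Let $T>N\ge2$ and Assumption 2 hold. Then*

$$
\alpha=\frac{k\|z\|}Q+\frac{\sigma_g\xi}{\sqrt Q},\qquad \beta=\sqrt H\,b,\qquad H=\sigma_g^2+\alpha^2, \tag{5}
$$

*where $z,Q,\xi,b$ are independent, $Q\sim\chi^2_{m+1}$, and $\xi\sim\mathcal N(0,1)$. The vector $b$ has the law of $\eta/\sqrt R$ for independent $\eta\sim\mathcal N(0,I_{N-2})$ and $R\sim\chi^2_{m+2}$. Consequently,*

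$$
M=c\alpha+\sqrt H\,\theta^\top Jb,\qquad S=HF,\qquad F=1+\|b\|^2. \tag{6}
$$

All proofs are in the Appendix. In (6), $H$ is the true return variance before hedging, and $F$ is the factor by which the hedge inflates it. The law of $F$ depends only on $N$ and $T$.

## 5 Finite-sample out-of-sample utility risk

We now state the main result and explain why Proposition 1 makes it easy to prove.

### 5.1 Out-of-sample utility mean and variance

The mean below is due to Kan et al. (2022). The variance is Proposition 3 of LMS, whose labels $a_1,\dots,a_4$ we keep.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Then*

$$
\mathbb E[U(\hat w)]=\mu_g-\frac{\gamma\sigma_g^2(T-2)}{2(m-1)}+\frac{\kappa T\psi^2}{\gamma(m-1)}-\frac{\kappa^2T(T-2)(T\psi^2+N-1)}{2\gamma m(m-1)(m-3)} \tag{7}
$$

*and*

$$
\mathbb V[U(\hat w)]=a_0+a_1\kappa^4+a_2\kappa^3+a_3\kappa^2+a_4\kappa, \tag{8}
$$

*where*

$$
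\begin{aligned}
a_0&=\frac{\sigma_g^2\psi^2}{m-1}+\frac{\gamma^2\sigma_g^4(N-1)(T-2)}{2(m-1)^2(m-3)},\\
a_1&=\frac{T^2(T-2)\,C}{2\gamma^2m^2(m-1)^2(m-2)(m-3)^2(m-5)(m-7)},\\
a_2&=-\frac{2\psi^2}{\gamma^2}\,\frac{T^2(T-2)(T+N-3+2T\psi^2)}{m(m-1)^2(m-3)(m-5)},\\
a_3&=\frac{\psi^2}{\gamma^2}\,\frac{2T(N+1)+T^2(m-3+2m\psi^2)}{m(m-1)^2(m-3)}
+\sigma_g^2\,\frac{T(T-2)(T+N-3)(T\psi^2+N-1)}{m(m-1)^2(m-3)(m-5)},\\
a_4&=-\frac{2\sigma_g^2\psi^2T(T-2)}{(m-1)^2(m-3)},
\end{aligned}
$$

*and $C=(2T\psi^2+N-1)C_1+T^2\psi^4C_2$, with*

$$
\begin{aligned}
C_1={}&N^4+N^3T-3N^3-4N^2T^2+22N^2T-31N^2+NT^3-7NT^2\\
&+13NT-5N+T^4-12T^3+53T^2-100T+70,\\
C_2={}&N^3+2N^2T-6N^2-7NT^2+40NT-53N+4T^3-34T^2+88T-70 .
\end{aligned}
$$

The next corollary shows that the sample size in Assumption 1 is the smallest possible when $\kappa\neq0$.

**Corollary 1.** *Let $N\ge2$, $N<T\le N+7$, $\kappa\ne0$, and Assumption 2 hold. Then $\mathbb E[U(\hat w)^2]=\infty$.*

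### 5.2 Relation with the earlier proof

The proof is simpler in three respects.

First, the imported representation is replaced by one regression. We need no joint law of the SMV and SGMV weights, no distribution theory for blocks of an inverse Wishart matrix, and no random matrix square root.

Second, the moments factor. Given $z$, each expectation is a sum of products of a moment of $b$ and a moment of the single scalar $\alpha$. The hedge enters only through its symmetry and through $\mathbb E[bb^\top]$, $\mathbb E[F]$, and $\mathbb E[F^2]$. The whole calculation can therefore be displayed and checked by hand.

Third, the two long polynomials in $C$ are expansions of short expressions:

$$
C_2=\tfrac12(K_1-K_2),\qquad C_1=K_1+(N-1)C_2, \tag{9}
$$

where $K_1=(T-4)m(m-1)(m-3)$ and $K_2=(T-2)(m-2)(m-5)(m-7)$.

## 6 Asymptotic distribution of out-of-sample utility

Proposition 1 also gives the high-dimensional limit. This section is not needed for Proposition 2.

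**Proposition 3.** *Let Assumption 2 hold, with $\mu_g,\sigma_g,\psi,\gamma,\kappa$ fixed. Let $N,T\to\infty$ with $N/T\to\rho\in[0,1)$. Then*

$$
\sqrt T\,\big(U(\hat w)-u(\kappa,N/T)\big)\xrightarrow{d}\mathcal N\big(0,v(\kappa,\rho)\big),
$$

*where, writing $d=1-\rho$ and $\omega=\psi^2+\rho$,*

$$
u(\kappa,\rho)=\mu_g-\frac{\gamma\sigma_g^2}{2d}+\frac{\kappa\psi^2}{\gamma d}-\frac{\kappa^2\omega}{2\gamma d^3},
$$

$$
\begin{aligned}
v(\kappa,\rho)={}&\frac{\sigma_g^2\psi^2}d+\frac{\gamma^2\sigma_g^4\rho}{2d^3}-\frac{2\sigma_g^2\psi^2}{d^3}\kappa
+\left(\frac{\psi^2(1+2\psi^2)}{\gamma^2d^3}+\frac{\sigma_g^2(1+\rho)\omega}{d^5}\right)\kappa^2\\
&-\frac{2\psi^2(1+\rho+2\psi^2)}{\gamma^2d^5}\kappa^3
+\frac{(\psi^2+\rho/2)(1+3\rho+\rho^2)+\psi^4(2+\rho/2)}{\gamma^2d^7}\kappa^4 .
\end{aligned} \tag{10}
$$

This statement differs in two places from Proposition 1 in the May 2022 version of LMS. First, that version centers at $u(\kappa,\rho)$. This is valid if $\sqrt T(N/T-\rho)\to0$, but it can fail otherwise, because $\partial u(0,\rho)/\partial\rho\neq0$. Second, it prints $1+4\psi^2$ where the $\kappa^2$ coefficient of (10) has $1+2\psi^2$. This appears to be a misprint, since (10) agrees with the limit of $Ta_3$ in their finite-sample formula.

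## 7 Conclusion

With iid Gaussian returns, a fixed combination of the SMV and SGMV portfolios consists of the true minimum-variance portfolio, one bet, and a hedge fitted to noise. The hedge scales the return variance by an independent factor. This reduces the variance formula of LMS to elementary moments, and it identifies $T>N+7$, for $\kappa\ne0$, as the condition that the bet have a finite fourth moment.

## Appendix: Proofs of all results

### Proof of Proposition 1

*The regression.* Multiply the $T\times N$ data matrix on the left by an orthogonal matrix whose last row is constant, and let $Z$ be the first $T-1$ rows of the result. These rows are iid $\mathcal N(0,\Sigma)$ and independent of $\hat\mu$, and $T\hat\Sigma=Z^\top Z$. Put

$$
y=Zw_g/\sigma_g,\qquad x=ZAs,\qquad X=ZAJ .
$$

Given $z$, the basis $(w_g/\sigma_g,As,AJ)$ is fixed and $\Sigma$-orthonormal. Hence $(y,x,X)$ has iid $\mathcal N(0,1)$ entries and is independent of $z$.

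By (2), $\hat w$ minimizes $\|Zw\|^2-2(\kappa T/\gamma)w^\top\hat\mu$ subject to $w^\top e=1$. Since $J^\top z=0$, its coordinates in (4) minimize

$$
\|\sigma_gy+\alpha x+X\beta\|^2-2k\|z\|\alpha .
$$

Let $X^+=(X^\top X)^{-1}X^\top$ and $\Pi=I-XX^+$. Almost surely, $\Pi$ is an orthogonal projection of rank $(T-1)-(N-2)=m+1$. Minimizing over $\beta$ and then over $\alpha$ gives

$$
\beta=-X^+(\sigma_gy+\alpha x),\qquad \alpha=\frac{k\|z\|-\sigma_gx^\top\Pi y}{\|\Pi x\|^2}.
$$

This is (5), with $Q=\|\Pi x\|^2$, $\xi=-x^\top\Pi y/\|\Pi x\|$, and $b=\beta/\sqrt H$. Equation (6) follows from (4), because $S=\sigma_g^2+\alpha^2+\|\beta\|^2$.

*The bet.* Given $(z,X)$, the residuals $\Pi x$ and $\Pi y$ are independent standard Gaussian vectors in a space of dimension $m+1$. Thus $Q\sim\chi^2_{m+1}$, and $\xi\sim\mathcal N(0,1)$ even after further conditioning on $\Pi x$. Hence $z,X,Q,\xi$ are independent.

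*The hedge.* Condition on $(z,X,\Pi x,\Pi y)$, which fixes $\alpha$. Because $X^+\Pi=0$, the vectors $X^+x$ and $X^+y$ are still independent $\mathcal N(0,(X^\top X)^{-1})$. Therefore

$$
b=-\frac{\sigma_gX^+y+\alpha X^+x}{\sqrt{\sigma_g^2+\alpha^2}}\sim\mathcal N\big(0,(X^\top X)^{-1}\big).
$$

This conditional law depends on $X$ alone, so $b$ is independent of $(z,Q,\xi)$.

For a fixed unit vector $a$, rotation invariance shows that $a^\top(X^\top X)^{-1}a$ has the law of $[(X^\top X)^{-1}]_{11}$. The reciprocal of this entry is the squared distance from the first column of $X$ to the span of the other $N-3$ columns, which is $\chi^2_{m+2}$. So $a^\top b$ has the law of $a^\top\eta/\sqrt R$ for every $a$. Hence $b$ and $\eta/\sqrt R$ have the same characteristic function. ∎

### Proof of Proposition 2

We integrate out the hedge, the bet, and the sample mean, in that order. Recall that $\mathbb E[(\chi_n^2)^{-j}]$ equals $1/[(n-2)(n-4)\cdots(n-2j)]$ if $n>2j$, and is infinite otherwise. In particular, since $m>7$,

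$$
q_j:=\mathbb E[Q^{-j}]=\frac1{(m-1)(m-3)\cdots(m-2j+1)},\qquad j=1,\dots,4 .
$$

Thus $\alpha$ and $b$ have finite fourth moments, and $M$ and $S$ are square integrable.

*Step 1: the hedge.* By symmetry, $\mathbb E[b]=\mathbb E[Fb]=0$. The law of $b$ also gives $\mathbb E[bb^\top]=I/m$ and

$$
\mathbb E[F]=1+\frac{N-2}m=\frac{T-2}m,\qquad
\mathbb E[F^2]=1+\frac{2(N-2)}m+\frac{N(N-2)}{m(m-2)}=\frac{(T-2)(T-4)}{m(m-2)} .
$$

*Step 2: the bet.* Write $\mathbb E_z$ for expectation given $z$, and put $\tau=k\|z\|$. Given $(z,Q)$, we have $\alpha\sim\mathcal N(\tau/Q,\sigma_g^2/Q)$. Its first four moments given $z$ are therefore

$$
q_1\tau,\qquad q_1\sigma_g^2+q_2\tau^2,\qquad 3q_2\sigma_g^2\tau+q_3\tau^3,\qquad 3q_2\sigma_g^4+6q_3\sigma_g^2\tau^2+q_4\tau^4 .
$$

The definition of $q_j$ gives

$$
1+q_1=mq_1,\quad q_1+3q_2=mq_2,\quad q_2+3q_3=(m-2)q_3,\quad 1+2q_1+3q_2=m(m-2)q_2 .
$$

Since $H=\sigma_g^2+\alpha^2$, it follows that

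$$
\begin{aligned}
\mathbb E_z[H]&=mq_1\sigma_g^2+q_2\tau^2,\\
\mathbb E_z[\alpha H]&=mq_2\sigma_g^2\tau+q_3\tau^3,\\
\mathbb E_z[H^2]&=m(m-2)q_2\sigma_g^4+2(m-2)q_3\sigma_g^2\tau^2+q_4\tau^4 .
\end{aligned}
$$

Let $P=\theta^\top z$ and $Y=\|z\|^2$, so that $c\tau=kP$ and $\tau^2=k^2Y$. By (6), independence, and Step 1,

$$
\begin{aligned}
\mathbb E_z[M]&=c\,\mathbb E_z[\alpha]=q_1kP,\\
\mathbb E_z[S]&=\mathbb E_z[H]\,\mathbb E[F]=(T-2)\Big(q_1\sigma_g^2+\frac{q_2k^2Y}m\Big),\\
\mathbb E_z[M^2]&=c^2\,\mathbb E_z[\alpha^2]+\frac{\psi^2-c^2}m\,\mathbb E_z[H]
=q_1\sigma_g^2\psi^2+\frac{q_2k^2}m\big((m-1)P^2+\psi^2Y\big),\\
\mathbb E_z[MS]&=c\,\mathbb E_z[\alpha H]\,\mathbb E[F]=(T-2)\,kP\Big(q_2\sigma_g^2+\frac{q_3k^2Y}m\Big),\\
\mathbb E_z[S^2]&=\mathbb E_z[H^2]\,\mathbb E[F^2]
=(T-2)(T-4)\Big(q_2\sigma_g^4+\frac{2q_3\sigma_g^2k^2Y}m+\frac{q_4k^4Y^2}{m(m-2)}\Big).
\end{aligned} \tag{A1}
$$

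*Step 3: the sample mean.* Each right-hand side in (A1) is a polynomial in $z\sim\mathcal N(\sqrt T\theta,I_{N-1})$. With $\delta=T\psi^2$ and $h=\delta+N-1$, the Gaussian moments we need are

$$
\begin{gathered}
\mathbb E[P]=\sqrt T\psi^2,\qquad \mathbb E[Y]=h,\qquad \mathbb E[P^2]=\psi^2(\delta+1),\\
\mathbb E[PY]=\sqrt T\psi^2(h+2),\qquad \mathbb E[Y^2]=h^2+2(2\delta+N-1).
\end{gathered}
$$

The first two lines of (A1) now give (7).

Next we subtract products of means. Using $q_2-q_1^2=2q_1q_2$, $q_3-q_1q_2=4q_1q_3$, and $(m-1)(\delta+1)+h=m\delta+T-2$, we obtain

$$
\mathbb V[M]=q_1\sigma_g^2\psi^2+\frac{q_1q_2k^2\psi^2}m\big((T-2)(m-1)+2m\delta\big), \tag{A2}
$$

$$
\operatorname{Cov}[M,S]=2(T-2)\sqrt T\,k\psi^2\Big(q_1q_2\sigma_g^2+\frac{q_1q_3k^2}m(2h+m-1)\Big). \tag{A3}
$$

Similarly, $(T-4)q_2-(T-2)q_1^2=2(N-1)q_1q_2$ and $(T-4)q_3-(T-2)q_1q_2=2(T+N-3)q_1q_3$. The constants in (9) are $K_1=(T-4)m/q_2$ and $K_2=(T-2)(m-2)q_2/q_4$. Hence

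$$
\frac{\mathbb V[S]}{T-2}=2(N-1)q_1q_2\sigma_g^4+\frac{4(T+N-3)q_1q_3\sigma_g^2k^2h}m
+\frac{q_2q_4k^4}{m^2(m-2)}\big(K_1\mathbb E[Y^2]-K_2h^2\big). \tag{A4}
$$

By (3),

$$
\mathbb V[U(\hat w)]=\mathbb V[M]-\gamma\operatorname{Cov}[M,S]+\frac{\gamma^2}4\mathbb V[S]. \tag{A5}
$$

*Step 4: matching the notation of (8).* Substitute $k=\kappa\sqrt T/\gamma$ in (A2)–(A5), and note that

$$
(T-2)(m-1)=2(N+1)+T(m-3),\qquad 2h+m-1=T+N-3+2T\psi^2 .
$$

The first terms of (A2) and (A4) give $a_0$, and their second terms give $a_3$. The two terms of (A3) give $a_4$ and $a_2$.

For $a_1$, expand

$$
K_1=(T-4)(m^3-4m^2+3m),\qquad \tfrac12(K_1-K_2)=T(5m^2-28m+35)-m^3-6m^2+53m-70 .
$$

Setting $m=T-N$ verifies (9). Because $h^2=\delta^2+(N-1)(2\delta+N-1)$,

$$
K_1\mathbb E[Y^2]-K_2h^2=2C_2h^2+2K_1(2\delta+N-1)=2C_2\delta^2+2C_1(2\delta+N-1)=2C .
$$

The last term of (A4) therefore gives $a_1$. ∎

### Proof of Corollary 1

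By (4) and the Cauchy–Schwarz inequality, $M\le\psi\sqrt S\le\psi^2/\gamma+\gamma S/4$. Since $S\ge\alpha^2$, we get

$$
U(\hat w)\le\mu_g+\frac{\psi^2}\gamma-\frac{\gamma\alpha^2}4 .
$$

By (5) and Jensen's inequality, $\mathbb E[\alpha^4]\ge k^4\,\mathbb E[\|z\|^4]\,\mathbb E[Q^{-4}]$. This is infinite when $k\neq0$ and $m+1\le8$. ∎

### Proof of Proposition 3

Keep $P=\theta^\top z$ and $Y=\|z\|^2$, and take $N\ge4$. By Proposition 1 and rotation invariance, we may write, jointly in law,

$$
P=\psi(\sqrt T\psi+\zeta),\quad Y=(\sqrt T\psi+\zeta)^2+W_1,\quad F=1+\frac{\eta_1^2+W_2}R,\quad \theta^\top Jb=\sqrt{\frac{\psi^2-c^2}R}\,\eta_1 .
$$

Here $\zeta$ and $\eta_1$ are standard normal, $W_1\sim\chi^2_{N-2}$, and $W_2\sim\chi^2_{N-3}$. The seven variables $\zeta,\xi,\eta_1,W_1,W_2,Q,R$ are independent. Substituting (5) and (6) in (3) gives

$$
U(\hat w)=f\Big(\frac P{\sqrt T},\frac YT,\frac QT,F\Big)
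+\frac{\sigma_g\xi}{\sqrt Q}\Big(c-\frac{\gamma Fk\sqrt Y}Q\Big)
+\eta_1\sqrt{\frac{H(\psi^2-c^2)}R}
-\frac{\gamma\sigma_g^2F\xi^2}{2Q}, \tag{A6}
$$

where

$$
f(x_1,x_2,x_3,x_4)=\mu_g+\frac{\kappa x_1}{\gamma x_3}-\frac{\gamma x_4}2\Big(\sigma_g^2+\frac{\kappa^2x_2}{\gamma^2x_3^2}\Big).
$$

The last term of (A6) is $O_p(1/T)$. To treat the others, put

$$
\ell=\frac\kappa{\gamma d},\qquad \phi=\frac\kappa{d^2},\qquad H_0=\sigma_g^2+\ell^2\omega .
$$

*The first term.* At the point $(\psi^2,\ \psi^2+N/T,\ m/T,\ T/m)$, the function $f$ equals $u(\kappa,N/T)$. By the central limit theorem for chi-square variables, $\sqrt T$ times the deviation of its four arguments from this point converges in law to

$$
\Big(\psi\zeta,\ \ 2\psi\zeta+\sqrt{2\rho}\,\epsilon_1,\ \ \sqrt{2d}\,\epsilon_2,\ \ \sqrt{2\rho/d^3}\,\epsilon_3\Big).
$$

For the last entry, the delta method applied to $W_2/R$ gives the variance $2\rho/d^2+2\rho^2/d^3=2\rho/d^3$. The convergence is joint with $(\xi,\eta_1)$, and $\zeta,\epsilon_1,\epsilon_2,\epsilon_3,\xi,\eta_1$ are independent standard normals.

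The gradient of $f$ is continuous near $(\psi^2,\omega,d,1/d)$, where it equals

$$
\Big(\ell,\ -\frac{\ell\phi}2,\ \frac{\ell(\phi\omega-\psi^2)}d,\ -\frac{\gamma H_0}2\Big).
$$

So the first term, centered and multiplied by $\sqrt T$, has a centered normal limit with variance

$$
v_1=\ell^2\psi^2(1-\phi)^2+\frac{\rho\ell^2\phi^2}2+\frac{2\ell^2(\phi\omega-\psi^2)^2}d+\frac{\gamma^2\rho H_0^2}{2d^3}.
$$

*The second and third terms.* In probability, $Q/T\to d$, $R/T\to d$, $H\to H_0$, $\gamma Fk\sqrt Y/Q\to\phi\sqrt\omega$, and $c=P/\sqrt Y\to c_0$. Here $c_0=\psi^2/\sqrt\omega$ if $\psi>0$, and $c_0=0$ if $\psi=0$. In both cases $c_0\sqrt\omega=\psi^2$.

Multiplied by $\sqrt T$, these two terms converge to a fixed linear combination of $\xi$ and $\eta_1$. This limit is independent of the first, and its variance is

$$
v_2=\frac{\sigma_g^2(c_0-\phi\sqrt\omega)^2+H_0(\psi^2-c_0^2)}d
=\frac{\sigma_g^2(\psi^2-2\phi\psi^2+\phi^2\omega)+\rho\ell^2\psi^2}d .
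$$

The limit of $\sqrt T\,(U(\hat w)-u(\kappa,N/T))$ is therefore $\mathcal N(0,v_1+v_2)$. Collecting powers of $\kappa$ in $v_1+v_2$ gives (10). ∎
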